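\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\med}{med}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\tr}{^{\mathsf T}}
\newcommand{\zd}{z^{\dagger}}

\title{Linear Regression Games with Correlated Features:\\
A Sharp Threshold for Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Linear regression games were introduced in \cite{asd} as a way to learn
approximate out-of-distribution (OOD) solutions with a convergence guarantee.
That guarantee is for two environments, and it requires every feature with a
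varying coefficient to be uncorrelated with all other features. In this work,
we determine how much correlation the game tolerates. With $m$ environments,
suppose that every feature covariance has condition number below
$(\sqrt m+1)/(\sqrt m-1)$, which is $3+2\sqrt2$ for $m=2$. We prove that the
equilibrium predictor is then unique and that best response dynamics reaches it
at a geometric rate, in any dimension and from any initialization. This holds
for the original alternating algorithm when $m=2$, and for random turns for
every $m$. The threshold is sharp. At the threshold, uniqueness can fail and
the alternating algorithm can cycle. Above it, computing an equilibrium is
PPAD-complete. Below it, we obtain a necessary and sufficient condition for
recovering the ideal OOD predictor in linear models that have both confounders
and anti-causal variables.
\end{abstract}

\section{Introduction}

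Spurious features seldom come alone. Two symptoms of one disease are correlated
with each other, and both are correlated with the causes of the disease. A
method that is meant to discard such features has to work in the presence of
these correlations.

Invariant risk minimization (IRM) \cite{irm} uses data from several
environments to tell stable features from spurious ones, and it can be posed as
a game among the environments \cite{irmg}. Ahuja, Shanmugam and Dhurandhar
\cite{asd} studied this game for linear regression, with each player confined
to an $\ell_\infty$ ball. For two environments, they gave a formula for the
predictor at a Nash equilibrium (NE) and proved that best response dynamics
(BRD) finds it. They also showed that, in certain confounded models, it is
closer to the ideal OOD predictor than empirical risk minimization (ERM).

These results assume that each feature whose least squares coefficient varies
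is uncorrelated with every other feature. The game on those features then
splits into scalar games. The assumption is destroyed by arbitrarily small
perturbations of the covariances. It also typically fails for anti-causal
features, which \cite{asd} leaves to future work. Without it, the players
project in different geometries, and the game need not be monotone or have a
potential.

In this work, we replace that assumption by a sharp one. Let $\kappa_e$ bound
the condition number of the feature covariance in environment $e$. Our results
hold whenever
\begin{equation}\label{eq:thr}
\sum_{e=1}^m\Big(\frac{\kappa_e-1}{\kappa_e+1}\Big)^2<1 .
\end{equation}
The condition involves neither the dimension nor the radius of the ball, and
the covariances may be dense and unrelated to one another. We prove the
following.
\begin{itemize}
\item The equilibrium predictor is unique (Theorem~\ref{thm:ne}), and BRD
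converges to it geometrically (Theorem~\ref{thm:brd}). The convergence result
of \cite{asd} is the case of two environments and no correlation
(Proposition~\ref{prop:block}).
\item In models with confounders and anti-causal variables, this predictor is
the ideal one if and only if no spurious feature has a residual covariance of
one sign in a strict majority of environments. In general, we bound its error
from both sides (Proposition~\ref{prop:sem}).
\item No weaker bound on the condition numbers suffices, for any $m$. The same
boundary separates polynomial time from PPAD-completeness
(Theorem~\ref{thm:sharp}).
\end{itemize}

\section{Related Work}

The closest work is \cite{asd}. Besides the results above, its appendix
sketches the case of many environments with uncorrelated features. It also
discusses mirror descent when the two covariances are equal or suitably
ordered. Those conditions tie the environments to each other and are not
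comparable with \eqref{eq:thr}. The game was later used for local explanations
\cite{linex}, where the analysis assumes independent features. Ensemble games
were applied to federated learning in \cite{flg}, which reports oscillations of
BRD and damps them empirically. We know of no earlier convergence theorem for
BRD in this game that allows spurious features to be correlated in
environment-dependent ways.

Another line of work identifies the causal predictor with other estimators,
either by a search over subsets of features \cite{icp,eills} or by efficient
optimization under further structure \cite{negdro,gu}. Deciding whether a
non-trivial invariant subset exists is NP-hard \cite{gu}. These works do not
concern the equilibria of the game, which always exist.

We borrow several ideas. With one feature, the game is average voting, whose
equilibrium outcome is a median of the voters' ideal points and some constants
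\cite{rt}; such medians go back to \cite{moulin}.
Proposition~\ref{prop:fix} applies this fact to each coordinate. The resulting
equation is related to vertical complementarity problems, where uniqueness is
governed by matrices that mix rows of several given matrices \cite{sg}. For
$m=2$, condition \eqref{eq:thr} reads
$(\sqrt{\kappa_1}-1)(\sqrt{\kappa_2}-1)<2$, which is the classical condition
for the symmetrized product of two positive definite matrices to be positive
definite \cite{strang}. Our Lyapunov functions are in the spirit of the linear
ones used for Skorokhod problems \cite{ebty} and of dissipation arguments for
monotone feedback \cite{zf}. None of these results is needed in our proofs.

\section{Background, Problem Formulation, and Approach}

\subsection{Constrained Linear Regression Games}

There are $m\ge2$ environments. Environment $e$ has features $X_e\in\R^n$, a
label $Y_e$, and risk $R_e(z)=\E[(Y_e-z\tr X_e)^2]$. Put
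$\Sigma_e=\E[X_eX_e\tr]$ and $\rho_e=\E[X_eY_e]$. We write $\|\cdot\|$ for the
Euclidean norm and its operator norm. The first assumption is in force
throughout.

\begin{assumption}\label{ass:reg}
\textbf{Regularity.} The features are centered and each $\Sigma_e$ is positive
definite.
\end{assumption}

The least squares solution of environment $e$ is $w_e^*=\Sigma_e^{-1}\rho_e$.
Fix $B>0$ and let $\W=[-B,B]^n$. In the constrained linear regression game
(C-LRG) of \cite{asd}, environment $e$ picks $w_e\in\W$ and pays $R_e(z)$,
where $z=w_1+\dots+w_m$ is the \emph{ensemble predictor}. A profile
$(w_1,\dots,w_m)$ is a NE if no environment can lower its risk by changing its
own predictor. The sum of a NE is called an \emph{equilibrium ensemble}. The
game is \emph{realizable} if $w_e^*\in\W$ for all $e$. Realizability is assumed
in \cite{asd}, but Theorems~\ref{thm:ne} and~\ref{thm:brd} do not need it.

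\subsection{Nash Equilibria with Correlated Features}

Let $D_1,\dots,D_m$ be positive diagonal matrices. Define
\[
h_e(z)=D_e(\Sigma_ez-\rho_e),\qquad y_e(z)=z-h_e(z),\qquad E_e=I-D_e\Sigma_e .
\]
We call $y_e(z)$ the \emph{proposal} of environment $e$. It is a rescaled
gradient step from $z$. For real numbers $x_1,\dots,x_m$, let
\[
M(x_1,\dots,x_m)=\med\big(x_1,\dots,x_m,\,-mB,\,(2-m)B,\,\dots,\,(m-2)B,\,mB\big).
\]
This is a median of $2m+1$ numbers, and we apply it to vectors coordinate by
coordinate. Put
\[
T(z)=M\big(y_1(z),\dots,y_m(z)\big).
\]

\begin{proposition}\label{prop:fix}
For any choice of the $D_e$, a vector $z$ is an equilibrium ensemble if and
only if $z=T(z)$.
\end{proposition}

All proofs are in the Appendix. We now state our condition on the correlations.

\begin{assumption}\label{ass:cor}
\textbf{Bounded correlation.} There are positive diagonal matrices $D_e$ and
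numbers $\delta_e\ge\|I-D_e\Sigma_e\|$ such that
$\delta:=(\delta_1^2+\dots+\delta_m^2)^{1/2}<1$.
\end{assumption}

Condition \eqref{eq:thr} implies Assumption~\ref{ass:cor}: take
$D_e=2I/(\lambda_{\max}(\Sigma_e)+\lambda_{\min}(\Sigma_e))$ and
$\delta_e=(\kappa_e-1)/(\kappa_e+1)$. The assumption is more general, since it
can also absorb unequal variances. For instance, all diagonal covariances
satisfy it with $\delta=0$. Whenever it is assumed, $T$ is formed with these
$D_e$.

\begin{theorem}\label{thm:ne}
If Assumption~\ref{ass:cor} holds, then $T$ is $\delta$-Lipschitz and C-LRG has
exactly one equilibrium ensemble $\zd$. For every $v\in\R^n$,
\begin{equation}\label{eq:two}
\frac{\|T(v)-v\|}{1+\delta}\le\|\zd-v\|\le\frac{\|T(v)-v\|}{1-\delta}.
\end{equation}
In particular, $z^\circ=M(w_1^*,\dots,w_m^*)$ satisfies
\[
\|\zd-z^\circ\|\le\frac1{1-\delta}
\Big(\sum_e\delta_e^2\|w_e^*-z^\circ\|^2\Big)^{1/2}.
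\]
\end{theorem}

In a realizable game with $m=2$, we have $z_i^\circ=\med(w_{1i}^*,w_{2i}^*,0)$.
This is the formula of \cite[Theorem 2]{asd}. It is exact at $\delta=0$, and
the last bound controls its error under correlation.

\textbf{Remark.} Theorem 2 in the October 2020 version of \cite{asd} allows
arbitrary covariances among the features whose coefficients agree. As a
statement about all equilibria, this needs a correction. Take $B=1$,
$w_1^*=w_2^*=(1,1)$ and
\[
\Sigma_1=\begin{pmatrix}1&-1\\-1&3\end{pmatrix},\qquad
\Sigma_2=\begin{pmatrix}3&-1\\-1&1\end{pmatrix}.
\]
For $s\in[0,1]$, let $w_1=(s-1,1)$ and $w_2=(1,s-1)$. The vectors
$\Sigma_e(z-w_e^*)$ are $(0,2s-2)$ and $(2s-2,0)$, so this is a NE, and its
ensemble is $(s,s)$. Both condition numbers equal $3+2\sqrt2$. The result of
\cite{asd} on BRD started at zero is not affected.

\subsubsection{Nash Equilibria for Linear SEMs}

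We use the structural equation model (SEM) of \cite{irm,asd}.

\begin{assumption}\label{ass:sem}
\textbf{Linear SEM with confounders and anti-causal variables.} We have
$X_e=(X_e^1,X_e^2)$ and
\[
Y_e\leftarrow\gamma\tr X_e^1+\eta_e\tr H_e+\varepsilon_e,\qquad
X_e^2\leftarrow\alpha_eY_e+\Theta_eH_e+\zeta_e .
\]
Here $X_e^1,H_e,\varepsilon_e,\zeta_e$ are centered and mutually uncorrelated,
$H_e$ has identity covariance, $\varepsilon_e$ has variance $\sigma_e^2$, and
$\|\gamma\|_\infty\le B$.
\end{assumption}

The ideal OOD predictor is $\beta=(\gamma,0)$, and the learner does not know
which features form $X_e^1$. The guarantees of \cite{asd} need $\alpha_e=0$ and
$\Theta_e$ orthogonal. We need neither. Define the \emph{residual covariance}
\[
b_e=\E\big[X_e^2(Y_e-\gamma\tr X_e^1)\big]
=(\|\eta_e\|^2+\sigma_e^2)\,\alpha_e+\Theta_e\eta_e ,
\]
and put $r_e=D_e(0,b_e)$ and $\mu=M(r_1,\dots,r_m)$. For a probability vector
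$\pi$, let $w^\pi$ be the ERM solution, which minimizes $\sum_e\pi_eR_e$. Put
\[
\Lambda_e=\Big(\sum_f\pi_fD_f^{-1}\Big)^{-1}\pi_eD_e^{-1},\qquad
r^\pi=\sum_e\Lambda_er_e .
\]
Thus each $\mu_i$ is a median formed from $r_{1i},\dots,r_{mi}$, while
$r_i^\pi$ is a weighted mean of these numbers.

\begin{proposition}\label{prop:sem}
If Assumptions~\ref{ass:cor} and~\ref{ass:sem} hold, then:
\begin{enumerate}
\item[(a)] $\zd=\beta$ if and only if, for each spurious feature $i$, at most
$m/2$ of $b_{1i},\dots,b_{mi}$ are positive and at most $m/2$ are negative. In
contrast, $w^\pi=\beta$ if and only if $\sum_e\pi_eb_e=0$.
\item[(b)] $\|\mu\|/(1+\delta)\le\|\zd-\beta\|\le\|\mu\|/(1-\delta)$, and
$\|w^\pi-\beta\|\ge\|r^\pi\|/(1+\delta)$. Hence $\zd$ is strictly closer to
$\beta$ than $w^\pi$ whenever $(1+\delta)\|\mu\|<(1-\delta)\|r^\pi\|$.
\item[(c)] If $m=2$, then
$\|\zd-\beta\|\le\frac{1+\delta}{1-\delta}\|w^\pi-\beta\|$ for every $\pi$. If
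also $r_1\ne r_2$, the inequality is strict for all but at most one $\pi$.
\end{enumerate}
\end{proposition}

At $\delta=0$, part (c) is the comparison with ERM in
\cite[Proposition 4]{asd}. Section~\ref{sec:ex} shows that its factor cannot be
replaced by one when $\delta>0$.

\subsection{Learning NE of C-LRG}

Algorithm~\ref{alg} is BRD with a given schedule of turns. The
\emph{alternating schedule}, for $m=2$, is $1,2,1,2,\dots$. With zero
initialization it gives Algorithm 1 of \cite{asd}. In the \emph{random
schedule}, the turns are independent and $e$ moves with probability
$q_e=(1-\delta_e^2)/(m-\delta^2)$. These probabilities are uniform when the
same bound $\delta_e$ is used for all environments. The matrices $D_e$ are not
used by the algorithm.

\begin{algorithm}[h]
\textbf{Initialize:} any $w_1,\dots,w_m\in\W$, and $z_0=\sum_ew_e$\;
\For{$t=1,2,\dots$}{
let $e=e_t$ be the environment given by the schedule\;
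$w_e\leftarrow\argmin_{w\in\W}R_e\big(w+\sum_{f\ne e}w_f\big)$\;
$z_t\leftarrow\sum_fw_f$\;}
\caption{Best response dynamics}\label{alg}
\end{algorithm}

Put $g_e=h_e(\zd)$ and $G=\sum_e\|g_e\|_1$. Let $\Delta$ be the smallest
nonzero $|g_{ei}|$, with $\Delta=\infty$ if there is none.

\begin{theorem}\label{thm:brd}
Suppose Assumption~\ref{ass:cor} holds, and start Algorithm~\ref{alg} anywhere.
\begin{enumerate}
\item[(a)] For $m=2$ and the alternating schedule, the profile converges to a
NE, and
\[
\sum_{t\ge2}\|z_t-\zd\|^2\le S:=\frac{2\|z_1-\zd\|^2+8BG}{1-\delta^2}.
\]
\item[(b)] For any $m$ and the random schedule, the profile converges to a NE
almost surely, and
\[
\sum_{t\ge0}\E\|z_t-\zd\|^2\le
S:=\frac{m}{1-\delta^2}\Big(\|z_0-\zd\|^2+\frac{4BG}{1-\delta^2}\Big).
\]
\end{enumerate}
In both cases, $\E\|z_t-\zd\|^2\le\epsilon$ for all
$t\ge C\tau\log(2+S/\epsilon)$, where $C$ is an absolute constant and
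\[
\tau=\frac{1+B/\Delta}{1-\delta^2}\ \text{ in (a)},\qquad
\tau=\frac{m^2(1+B/\Delta)}{(1-\delta^2)^3}\ \text{ in (b)}.
\]
\end{theorem}

The ratio $B/\Delta$ plays the role of the bound on the number of turns in
\cite{asd}. The bound $S$ does not involve $\Delta$. By convexity, the average
of the first $t$ iterates in either series has mean squared error at most
$S/t$.

\textbf{Why BRD converges.} Although $T$ is a contraction, BRD is not. The
players can drift in opposite directions for many turns while the ensemble
oscillates with constant amplitude. We measure this drift by the linear
functions $g_e\tr w_e$, which are bounded on $\W$. In each coordinate, we treat
the influence of the other coordinates as a disturbance. The key step
(Lemmas~\ref{lem:alt} and~\ref{lem:ran}) bounds the squared error by the drift
plus the squared disturbances, with constant exactly one. This is why the
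dynamics converges on the whole range \eqref{eq:thr}.

\subsubsection{Learning NE of C-LRG: Invariant Features and Linear SEMs}

From zero initialization, an uncorrelated block of invariant features needs no
bound on its conditioning.

\begin{proposition}\label{prop:block}
Suppose the features split into sets $\mathcal U$ and $\mathcal V$ that are
uncorrelated with each other in every environment. Suppose the $w_e^*$ agree on
$\mathcal U$ and have entries in $[-B,B]$ there, and that
Assumption~\ref{ass:cor} holds for the game on $\mathcal V$. From zero
initialization, Algorithm~\ref{alg} converges to a NE under either schedule
(almost surely under the random one). The limiting ensemble equals $w_1^*$ on
$\mathcal U$ and the unique equilibrium ensemble of the smaller game on
$\mathcal V$.
\end{proposition}

The hypotheses of \cite[Theorem 3]{asd} give this situation with $m=2$ and
$\delta=0$. For linear SEMs, Theorem~\ref{thm:brd} shows that the limit of BRD
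has all the properties in Proposition~\ref{prop:sem}. If all $\alpha_e$ vanish,
we may take $\mathcal U$ to be the causal features. Both ERM and BRD from zero
then return $\gamma$ on $\mathcal U$, and only the spurious features have to
satisfy Assumption~\ref{ass:cor}.

\subsection{Sharpness of the Threshold}

Fix $m\ge2$ and $\kappa_1,\dots,\kappa_m>1$, and put
$d_e=(\kappa_e-1)/(\kappa_e+1)$. Let $\mathcal C$ be the class of realizable
games, of any dimension, in which each $\Sigma_e$ has condition number at most
$\kappa_e$. In computational statements, the input consists of rational
$\Sigma_e$, $\rho_e$ and $B$, and the output is an exact rational NE.

\begin{theorem}\label{thm:sharp}
\begin{enumerate}
\item[(a)] If $\sum_ed_e^2<1$, then Theorems~\ref{thm:ne} and~\ref{thm:brd}
apply to every game in $\mathcal C$, and a NE can be computed in polynomial
time.
\item[(b)] If $\sum_ed_e^2\ge1$, then $\mathcal C$ contains a game with $m$
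features and a whole segment of equilibrium ensembles. If $m=2$, it also
contains a game with two features on which alternating BRD from zero enters a
cycle of four distinct ensembles.
\item[(c)] If $\sum_ed_e^2>1$, then computing a NE of a game in $\mathcal C$ is
PPAD-complete.
\end{enumerate}
\end{theorem}

With a common bound $\kappa$, the boundary is
$\kappa=(\sqrt m+1)/(\sqrt m-1)$. The theorem concerns the class
$\mathcal C$. An individual game beyond the threshold may still behave well.

\section{Examples}\label{sec:ex}

We use the following fact here and in the Appendix. For $k\in\R$,
\begin{equation}\label{eq:eig}
\begin{pmatrix}1&k\\k&1+2k^2\end{pmatrix}
\quad\text{has eigenvalues}\quad
(1+k^2)\Big(1\pm\frac{|k|}{\sqrt{1+k^2}}\Big).
\end{equation}

\textbf{Anti-causal features.} Take $m=2$ and no confounder. Let $X_e^1$ and
$\zeta_e$ have identity covariance, and let $\|\gamma\|=\sigma_e=1$ and
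$\alpha_e\ne0$. On the plane spanned by $(\gamma,0)$ and
$(0,\alpha_e/\|\alpha_e\|)$, the matrix $\Sigma_e$ acts as \eqref{eq:eig} with
$k=\|\alpha_e\|$. It is the identity on the orthogonal complement, and $1$ lies
between the two eigenvalues in \eqref{eq:eig}. Condition \eqref{eq:thr}
therefore becomes
\[
\|\alpha_1\|\,\|\alpha_2\|<1 .
\]
In this range, and in any dimension, alternating BRD converges to
$(\gamma,0)$ if and only if $\alpha_{1i}\alpha_{2i}\le0$ for all $i$.

\textbf{Comparison with ERM.} Take $m=2$, $B\ge1$, $\alpha_e=0$, and one causal
feature. Let two spurious features have unit variance and correlation
$c\in(0,1/\sqrt2)$ in both environments, with least squares coefficients
$(1,0)$ and $(1-c^2,c)$. Such a model is obtained from an invertible $\Theta_e$
and suitable $\eta_e$. Assumption~\ref{ass:cor} holds with $\delta=\sqrt2c$. On
the spurious features, $w_1=(1,-B)$ and $w_2=(0,B)$ form a NE, because the
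vectors $\Sigma_e(z-w_e^*)$ are $0$ and $(0,-c(1-c^2))$. So
$\|\zd-\beta\|=1$, while
\[
\|w^\pi-\beta\|^2=1-2\pi_2c^2+\pi_2^2c^2(1+c^2)<1\qquad(0<\pi_2\le1).
\]
Thus ERM can be slightly better under arbitrarily weak correlation, and some
margin is necessary in Proposition~\ref{prop:sem}(b).

\section{Conclusion}

We extended the convergence theory of linear regression games to correlated
features, anti-causal variables and any number of environments. One inequality
on the condition numbers marks the limit of uniqueness and of efficient
computation, and BRD converges up to that limit. Our analysis uses exact best
responses to population risks. It does not determine the threshold for a fixed
cyclic order of three or more environments.

\section{Appendix}

The risk $R_e$ is strictly convex, $\W$ is a box, and $h_{ei}(z)$ is a positive
multiple of $\partial_iR_e(z)$. Hence best responses are unique, and $w_e$ is a
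best response in a profile with ensemble $z$ if and only if
\begin{equation}\label{eq:opt}
h_{ei}(z)\,(x-w_{ei})\ge0\qquad\text{for all $i$ and all }x\in[-B,B].
\end{equation}

\subsection{Proposition \ref{prop:fix}}

\begin{proof}
Fix $z$ and a coordinate $i$. Let $k_+$ and $k_-$ count the environments with
$y_{ei}(z)>z_i$ and $y_{ei}(z)<z_i$. Condition \eqref{eq:opt} forces the former
to play $B$ and the latter to play $-B$, and it leaves the others free. Such
actions can sum to $z_i$ if and only if
\begin{equation}\label{eq:count}
(2k_+-m)B\le z_i\le(m-2k_-)B .
\end{equation}
The left inequality says that at least $k_++1$ of the $m+1$ constants in $M$
are at most $z_i$. Equivalently, at most $m$ of the $2m+1$ numbers defining
$T(z)_i$ exceed $z_i$. In the same way, the right inequality says that at most
$m$ of them are below $z_i$. So \eqref{eq:count} is equivalent to $z_i=T(z)_i$.
Given $z$, the actions can be chosen separately in each coordinate.
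\end{proof}

\subsection{Theorem \ref{thm:ne}}

\begin{proof}
A median is $1$-Lipschitz for the maximum norm, and
$y_e(z)-y_e(z')=E_e(z-z')$. Therefore
\begin{equation}\label{eq:lip}
\|T(z)-T(z')\|^2\le\sum_i\max_e\,[E_e(z-z')]_i^2
\le\sum_e\|E_e\|^2\,\|z-z'\|^2 .
\end{equation}
So $T$ is $\delta$-Lipschitz. Banach's theorem and Proposition~\ref{prop:fix}
give the existence and uniqueness of $\zd$. The vectors $T(v)-v$ and $\zd-v$
differ by $T(v)-T(\zd)$, whose norm is at most $\delta\|\zd-v\|$. This gives
\eqref{eq:two}. Finally, $y_e(z^\circ)-w_e^*=E_e(z^\circ-w_e^*)$, so the
argument for \eqref{eq:lip} gives
$\|T(z^\circ)-z^\circ\|^2\le\sum_e\delta_e^2\|z^\circ-w_e^*\|^2$. Now apply
\eqref{eq:two}.
\end{proof}

\subsection{Proposition \ref{prop:sem}}

\begin{proof}
The residual $Y_e-\beta\tr X_e=\eta_e\tr H_e+\varepsilon_e$ is uncorrelated
with $X_e^1$. Hence $\rho_e-\Sigma_e\beta=(0,b_e)$ and
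$y_e(\beta)=\beta+r_e$. In a causal coordinate, all proposals equal
$\gamma_i\in[-B,B]$, so $T(\beta)_i=\gamma_i$ and $\mu_i=0$. In a spurious
coordinate, $\beta_i=0$ and $T(\beta)_i=\mu_i$. Thus $T(\beta)-\beta=\mu$, and
\eqref{eq:two} gives the bounds on $\zd$ in (b).

In a spurious coordinate, \eqref{eq:count} holds at $z=\beta$ exactly when
$k_+\le m/2$ and $k_-\le m/2$. This proves the first claim of (a). The gradient
of $\sum_e\pi_eR_e$ at $\beta$ is $-2(0,\sum_e\pi_eb_e)$, which proves the
second.

Let $T^\pi(z)=\sum_e\Lambda_ey_e(z)$. The $\Lambda_e$ are nonnegative diagonal
matrices with sum $I$, so \eqref{eq:lip} holds for $T^\pi$ too. Moreover,
\[
z-T^\pi(z)=\Big(\sum_f\pi_fD_f^{-1}\Big)^{-1}\sum_e\pi_e(\Sigma_ez-\rho_e),
\]
so $T^\pi$ fixes $w^\pi$. It follows that
$\|r^\pi\|=\|T^\pi(\beta)-\beta\|\le(1+\delta)\|w^\pi-\beta\|$. This completes
(b).

For $m=2$, the number $\mu_i$ is obtained by taking the point nearest to zero
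in the interval between $r_{1i}$ and $r_{2i}$ and clipping it to $[-2B,2B]$.
That interval contains $r_i^\pi$, so $|\mu_i|\le|r_i^\pi|$. If
$r_{1i}\ne r_{2i}$, then $r_i^\pi$ is strictly monotone in $\pi_1$, and equality
holds for at most one $\pi$. Now (c) follows from (b).
\end{proof}

\subsection{Theorem \ref{thm:brd}}

Fix a NE $(w_1^\dagger,\dots,w_m^\dagger)$ and put
\[
V_e(w)=g_e\tr(w-w_e^\dagger)\qquad(w\in\W).
\]
By \eqref{eq:opt}, every term of this inner product is nonnegative. Thus
$0\le V_e\le2B\|g_e\|_1$.

We first describe one best response in one coordinate $i$. Call a number $s$
\emph{admissible} for $e$ if $w_{ei}^\dagger+s\in[-B,B]$. The admissible numbers
form an interval containing zero, and they satisfy $g_{ei}s\ge0$. Suppose $e$
best responds with $w_e'$ and the new ensemble is $z'$. Write
\begin{equation}\label{eq:not}
s'=w_{ei}'-w_{ei}^\dagger,\qquad u'=z_i'-\zd_i,\qquad
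\xi=[E_e(z'-\zd)]_i,\qquad p=u'-\xi .
\end{equation}
Then $h_{ei}(z')=g_{ei}+p$, and \eqref{eq:opt} gives
\begin{equation}\label{eq:vi}
p\,(s'-s)\le g_{ei}(s-s')\quad\text{for admissible }s;
\qquad\text{in particular}\quad ps'\le-g_{ei}s'\le0 .
\end{equation}
We need three lemmas.

\begin{lemma}\label{lem:alt}
Consider the alternating schedule, with $e_0=2$. Let $A_t=\|z_t-\zd\|^2$, and
let $v_t$ be the value of $V_{e_t}(w_{e_t})$ after $t$ turns. For $t\ge2$,
\[
A_t+2v_t\le2v_{t-2}+\delta_{e_t}^2A_t+\delta_{e_{t-1}}^2A_{t-1}.
\]
\end{lemma}

\begin{proof}
Fix $i$. Let $s_t,u_t,\xi_t,p_t$ be the quantities \eqref{eq:not} for turn $t$,
and let $s_0$ be the initial value of $w_{2i}-w_{2i}^\dagger$. Then
$u_t=s_t+s_{t-1}$ for $t\ge1$. For $t\ge2$, this gives
\[
s_{t-1}-p_{t-1}=\xi_{t-1}-s_{t-2}.
\]
By \eqref{eq:vi}, $p_{t-1}s_{t-1}\le0$, so $s_{t-1}$ lies between $0$ and the
left side. Hence $s_{t-1}=\theta(\xi_{t-1}-s_{t-2})$ for some $\theta\in[0,1]$.

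Put $e=e_t=e_{t-2}$. The number $\theta s_{t-2}$ is admissible for $e$. Using
\eqref{eq:vi} and $g_{ei}s_{t-2}\ge0$, we get
\[
p_tu_t=p_t(s_t-\theta s_{t-2})+\theta p_t\xi_{t-1}
\le g_{ei}(s_{t-2}-s_t)+\tfrac12p_t^2+\tfrac12\xi_{t-1}^2 .
\]
Since $u_t^2-\xi_t^2=2p_tu_t-p_t^2$, it follows that
\[
u_t^2+2g_{ei}s_t\le2g_{ei}s_{t-2}+\xi_t^2+\xi_{t-1}^2 .
\]
Sum over $i$ and use $\|E_f\|\le\delta_f$ for $f=1,2$.
\end{proof}

\begin{lemma}\label{lem:ran}
Take any profile $(w_1,\dots,w_m)$ with ensemble $z$. For each $e$, let $w_e'$
be the best response of $e$ to this profile, and let $z^e=z-w_e+w_e'$. Then
\[
\sum_e\Big[(1-\delta_e^2)\|z^e-\zd\|^2+2V_e(w_e')-2V_e(w_e)\Big]
\le(m-1)\|z-\zd\|^2 .
\]
\end{lemma}

\begin{proof}
Fix $i$. Put $s_e=w_{ei}-w_{ei}^\dagger$ and $u=\sum_es_e=z_i-\zd_i$. Let
$s_e',u_e',\xi_e,p_e$ be the quantities \eqref{eq:not} for the response of $e$.
Writing $x^+=\max(x,0)$, we have
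\[
p_e(s_e'-s_e)+(p_es_e)^+\le g_{ei}(s_e-s_e').
\]
Indeed, if $p_es_e\le0$, this is \eqref{eq:vi} with $s=s_e$. Otherwise the left
side is $p_es_e'\le-g_{ei}s_e'$, and $g_{ei}s_e\ge0$. Next, $u_e'-u=s_e'-s_e$
gives the identity
\[
(u_e')^2-\xi_e^2=2p_e(s_e'-s_e)+u^2-(u-p_e)^2 .
\]
Combining the two displays,
\begin{equation}\label{eq:one}
(u_e')^2-\xi_e^2+2g_{ei}(s_e'-s_e)\le u^2-\big[(u-p_e)^2+2(p_es_e)^+\big].
\end{equation}

We claim that the sum over $e$ of the brackets is at least $u^2$. Changing the
signs of $u$ and of all $p_e,s_e$ if needed, we may assume $u\ge0$. Let
$p=\min_ep_e$. If $p\le0$, then already $(u-p)^2\ge u^2$. If $p>0$, then
$\sum_e(p_es_e)^+\ge p\sum_es_e^+\ge pu$, and $(u-p)^2+2pu\ge u^2$. This proves
the claim.

So the sum of the left side of \eqref{eq:one} over $e$ is at most $(m-1)u^2$.
Sum over $i$ and use $\|E_e(z^e-\zd)\|\le\delta_e\|z^e-\zd\|$.
\end{proof}

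\begin{lemma}\label{lem:gap}
If $e$ best responds with $w_e'$ and the new ensemble is $z'$, then
$V_e(w_e')\le(8B/\Delta)\|z'-\zd\|^2$.
\end{lemma}

\begin{proof}
Suppose the term $g_{ei}s'$ of $V_e(w_e')$ is positive. By \eqref{eq:vi},
$|p|\ge|g_{ei}|\ge\Delta$, so this term is at most
$2B|g_{ei}|\le2Bp^2/\Delta$. As $i$ varies, the numbers $p$ form the vector
$(I-E_e)(z'-\zd)$, whose norm is at most $2\|z'-\zd\|$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:brd}]
\textbf{Alternating schedule.} Let $\omega_e=\delta_e^2+(1-\delta^2)/2$. These
weights are positive and $\omega_1+\omega_2=1$. For $t\ge1$, define
\[
\Phi_t=2\omega_{e_t}v_t+2\omega_{e_{t-1}}v_{t-1}
+\omega_{e_{t-1}}\delta_{e_t}^2A_t\ \ge0 .
\]
For $t\ge2$, put $e=e_t$ and $f=e_{t-1}$. Lemma~\ref{lem:alt} gives
\begin{align*}
\Phi_t-\Phi_{t-1}
&=2\omega_e(v_t-v_{t-2})+\omega_f\delta_e^2A_t-\omega_e\delta_f^2A_{t-1}\\
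&\le(\delta_e^2-\omega_e)A_t=-\tfrac12(1-\delta^2)A_t .
\end{align*}
Thus $\sum_{t>j}A_t\le2\Phi_j/(1-\delta^2)$ for $j\ge1$. Since
$\Phi_1\le4BG+A_1$, this proves the bound in (a).

For $t\ge3$, Lemma~\ref{lem:gap} and the last display give
\[
\Phi_t\le(1+16B/\Delta)(A_t+A_{t-1})\le32\tau\,(\Phi_{t-2}-\Phi_t).
\]
So $\Phi_t$ halves every $O(\tau)$ turns. The stated rate follows from
$A_t\le2\Phi_{t-1}/(1-\delta^2)$.

\textbf{Random schedule.} For a profile with ensemble $z$, put
\[
U=\sum_e\frac{2V_e(w_e)}{1-\delta_e^2},\qquad\Psi=\|z-\zd\|^2+U .
\]
In the notation of Lemma~\ref{lem:ran}, the expected change of $\Psi$ in one
turn is
\[
\frac1{m-\delta^2}\sum_e\Big[(1-\delta_e^2)\big(\|z^e-\zd\|^2-\|z-\zd\|^2\big)
+2V_e(w_e')-2V_e(w_e)\Big].
\]
By that lemma, this is at most $-\frac{1-\delta^2}{m-\delta^2}\|z-\zd\|^2$. Let
$\bar A_t,\bar U_t,\bar\Psi_t$ be the expectations of $\|z_t-\zd\|^2$, $U$ and
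$\Psi$ after $t$ turns. With $c=(1-\delta^2)/m$, we obtain
\[
\bar\Psi_{t+1}\le\bar\Psi_t-c\bar A_t,\qquad
\sum_{t\ge j}\bar A_t\le\bar\Psi_j/c .
\]
Since $U\le4BG/(1-\delta^2)$, this proves the bound in (b).

Let $K=16B/((1-\delta^2)\Delta)$. Each $q_e$ is at least $c$, so
Lemma~\ref{lem:gap} gives $\bar U_{t+1}\le(1-c)\bar U_t+K\bar A_{t+1}$.
Summing, we get $c\sum_{t\ge j}\bar U_t\le\bar U_j+K\bar\Psi_j/c$. Hence
\[
\sum_{t\ge j}\bar\Psi_t\le\Big(\frac2c+\frac K{c^2}\Big)\bar\Psi_j
\le16\tau\,\bar\Psi_j .
\]
As $\bar\Psi_t$ is nonincreasing, it halves every $\lceil32\tau\rceil$ turns.
The stated rate follows from $\bar A_t\le\bar\Psi_t/c$.

\textbf{Convergence of the profile.} In turn $t$, the mover's predictor changes
by $z_t-z_{t-1}$. The geometric rate gives $\sum_t\E\|z_t-z_{t-1}\|<\infty$, so
the profile converges, almost surely in case (b). Its limit $(w_e)_e$ has sum
$\zd$. It also has $V_e(w_e)=0$ for all $e$, because $\Phi_t\to0$ in case (a)
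and $\bar U_t\to0$ in case (b). Every term of $V_e(w_e)$ then vanishes, so
$g_{ei}(x-w_{ei})=g_{ei}(x-w_{ei}^\dagger)\ge0$ for $x\in[-B,B]$. By
\eqref{eq:opt}, the limit is a NE.
\end{proof}

\subsection{Proposition \ref{prop:block}}

\begin{proof}
Each $\Sigma_e$ is block diagonal, so a best response is computed separately on
$\mathcal U$ and on $\mathcal V$. On $\mathcal U$, the first mover plays the
common least squares solution. This is optimal for every environment, so no one
changes these coordinates again. On $\mathcal V$, apply Theorem~\ref{thm:brd}.
\end{proof}

\subsection{Theorem \ref{thm:sharp}}

Any positive definite $\Sigma_e$ and any $\rho_e$ arise from a Gaussian
regression model. We may therefore specify a game by its proposals
$y_e(z)=(I-\Sigma_e)z+\rho_e$, taking $D_e=I$. We first build a game on the
threshold whose equilibrium detects the sign of an arbitrarily small input.

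\textbf{The basic game.} Let $a\in\R^m$ be a unit vector with positive entries,
and let $\iota_e$ be the $e$th standard basis vector. Put
\[
F_e=a_e\Big(I-2\frac{(a-\iota_e)(a-\iota_e)\tr}{\|a-\iota_e\|^2}\Big).
\]
This is $a_e$ times the reflection that exchanges $a$ and $\iota_e$. So $F_e$
is symmetric, has eigenvalues $\pm a_e$, and satisfies
\begin{equation}\label{eq:F}
F_ea=a_e\iota_e,\qquad\iota_e\tr F_e=a_ea\tr .
\end{equation}
Let $o=(0,1,\dots,1)\in\R^m$. For each coordinate $i$, call
$\lfloor m/2\rfloor$ of the environments $e\ne i$ \emph{high} and the other
$\lceil m/2\rceil-1$ of them \emph{low}. Define $c_e\in\R^m$ by
\[
c_{ei}=\begin{cases}
o_i& e=i,\\
0& e\text{ is low for }i,\\
a_1& e\text{ is high for }i=1,\\
3& e\text{ is high for }i\ge2 .
\end{cases}
\]
The basic game has $m$ features, any $B\ge4$, and proposals
$y_e(x)=F_e(x-o)+c_e$. Its covariance $I-F_e$ has condition number
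$(1+a_e)/(1-a_e)$.

Let $T_{\varphi,\psi}$ be the map $T$ after the constants $\varphi$ and $\psi$
are added to the first and second coordinates of $y_1$. Let $J(\varphi)$ be
$\{1\}$ if $\varphi>0$, $\{0\}$ if $\varphi<0$, and $[0,1]$ if $\varphi=0$.

\begin{lemma}\label{lem:gad}
If $|\varphi|,|\psi|\le1/2$, then the set of fixed points of
$T_{\varphi,\psi}$ is $\{o+sa:s\in J(\varphi)\}$.
\end{lemma}

\begin{proof}
Let $L=\{o+sa:0\le s\le1\}$. By \eqref{eq:F}, at any point $x=o+sa$ with
$s\in\R$, the unperturbed proposals are $y_{ii}(x)=x_i$ and $y_{ei}(x)=c_{ei}$
for $e\ne i$.

On a small open neighborhood $\mathcal O$ of $L$, all perturbed proposals lie
in $(-4,4)$. The nonzero constants in $M$ have absolute value at least $B$, so
they can be removed in opposite pairs without changing the median. What remains
in coordinate $i$ is the proposal of environment $i$, together with
$\lfloor m/2\rfloor$ high numbers and $\lfloor m/2\rfloor$ low numbers. For
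even $m$, the constant $0$ is counted as low.

Let $i\ge2$. On $L$, the low numbers are at most $1/2$, the proposal of
environment $i$ is in $[1,2]$, and the high numbers are at least $5/2$. After
shrinking $\mathcal O$, we therefore have by \eqref{eq:F}
\[
T_{\varphi,\psi}(x)_i=1+a_i\,a\tr(x-o)\qquad(x\in\mathcal O,\ i\ge2).
\]
Suppose $x\in\mathcal O$ is a fixed point, and put $s=a\tr(x-o)$. Then
$x_i=1+a_is$ for $i\ge2$, so $a_1x_1=s-(1-a_1^2)s$. Hence $x=o+sa$. For a point
of this form in $\mathcal O$, the fixed point equations for $i\ge2$ hold, and
the one for $i=1$ is
\[
a_1s=\med(0,\ a_1s+\varphi,\ a_1).
\]
This holds if and only if $s\in J(\varphi)$. So the fixed points in
$\mathcal O$ are exactly the stated ones, and they form a nonempty compact set.

By \eqref{eq:lip} and $\sum_ea_e^2=1$, the map $T_{\varphi,\psi}$ is
$1$-Lipschitz for the Euclidean norm. The fixed points of such a map form a
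convex, hence connected, set. The stated set is nonempty, closed and relatively
open in it, so there are no other fixed points.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}(a)]
We have seen that \eqref{eq:thr} implies Assumption~\ref{ass:cor}. By
approximating the extreme eigenvalues, we can find in polynomial time rational
scalar matrices $D_e$ for which $\delta$ is at most a constant less than one.
Iterating $T$ from zero then approximates $\zd$ within $2^{-k}$ in time
polynomial in $k$ and the input size.

In each coordinate, fix an order of the $2m+1$ numbers defining $T$ that is
valid at $\zd$. Impose these weak inequalities on $z$, and require $z_i$ to
equal the middle number. This is a rational linear system of polynomial size.
All its solutions are fixed points, so its only solution is $\zd$. Hence $\zd$
is rational of polynomial size, and continued fractions recover it from an
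approximation with polynomially many bits. The proof of
Proposition~\ref{prop:fix} turns $\zd$ into a NE.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}(b)]
Take $a=d/\|d\|$, so that $0<a_e\le d_e$. For large $B$, the basic game is
realizable and so lies in $\mathcal C$. By Lemma~\ref{lem:gad} with
$\varphi=\psi=0$, its equilibrium ensembles form a segment.

Now let $m=2$. Put $k_1=a_1/a_2$ and $k_2=a_2/a_1$, so $k_1k_2=1$. Take
$B=\lceil k_2\rceil$ and
\[
\Sigma_1=\begin{pmatrix}1&k_1\\k_1&1+2k_1^2\end{pmatrix},\quad
\Sigma_2=\begin{pmatrix}1+2k_2^2&-k_2\\-k_2&1\end{pmatrix},\quad
w_1^*=(0,B),\quad w_2^*=(1,B).
\]
By \eqref{eq:eig}, the condition number of $\Sigma_e$ is
$(1+a_e)/(1-a_e)\le\kappa_e$, so this game is in $\mathcal C$. Start from zero.
In round $j=1,\dots,B$, each environment attains its least squares solution, by
playing $w_1=(1-j,B)$ and then $w_2=(j,0)$. The next four turns are as follows.
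\[
\begin{array}{c|c|c|c}
e&\text{new }w_e&z&\Sigma_e(z-w_e^*)\\\hline
1&(-B,\,B)&(0,\,B)&(0,\,0)\\
2&(B,\,-k_2)&(0,\,B-k_2)&(-1-k_2^2,\,0)\\
1&(1-B,\,B)&(1,\,B-k_2)&(0,\,-k_1-k_2)\\
2&(B,\,0)&(1,\,B)&(0,\,0)
\end{array}
\]
Each row is feasible and satisfies \eqref{eq:opt}, so it is the unique best
response. The profile is now the same as after round $B$, and these four turns
repeat forever.
\end{proof}

For part (c), we use two published results. First, finding a NE of a polymatrix
game with two actions per player is PPAD-hard \cite{rub}. Second, consider a
map from a rational box to itself, given by a circuit with rational constants
and gates for addition, multiplication by rational constants, minimum and
maximum. Finding an exact rational fixed point of such a map is in PPAD
\cite{ey}.

\begin{proof}[Proof of Theorem \ref{thm:sharp}(c)]
\textbf{Membership.} With $D_e=I$, the map $T$ sends $[-mB,mB]^n$ to itself and
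is given by such a circuit. A fixed point yields a NE by
Proposition~\ref{prop:fix}.

\textbf{Hardness.} Take a two-action polymatrix game with $N$ players. Let
$s_j$ be the probability that player $j$ uses its first action. The payoff
advantage of that action is an affine function
$f_j(s)=\sum_lQ_{jl}s_l+f_j(0)$. The vector $s$ is a NE if and only if
$s_j\in J(f_j(s))$ for all $j$.

Since $\|d\|>1$ and rational points are dense in the unit sphere, there is a
rational unit vector $a$ with $0<a_e<d_e$ for all $e$. Fix an integer $B\ge4$
such that the least squares solutions of the basic game have entries in
$[1-B,B-1]$. Both $a$ and $B$ depend only on $m$ and the $\kappa_e$.

Take $N$ copies of the basic game on disjoint blocks of features, all played by
the same $m$ environments. Write $z=(x^1,\dots,x^N)$ and
$s_l(z)=(x_2^l-1)/a_2$. For a small $\lambda>0$, add
\[
\varphi_j(z)=\lambda f_j(s(z))\qquad\text{and}\qquad
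\psi_j(z)=\frac\lambda{a_2}\sum_lQ_{lj}\,x_1^l
\]
to the first and second coordinates of block $j$ in the proposal of
environment~$1$. The linear part of this change has the entry
$\lambda Q_{jl}/a_2$ at both positions $((j,1),(l,2))$ and $((l,2),(j,1))$, and
it is zero elsewhere. So $\Sigma_1$ stays symmetric. Choose $\lambda$ so that
\begin{itemize}
\item $\Sigma_1$ is positive definite with condition number at most $\kappa_1$,
which is possible because $a_1<d_1$;
\item $w_1^*$ moves by at most one;
\item $|\varphi_j(z)|,|\psi_j(z)|\le1/2$ whenever $\|z\|_\infty\le mB$.
\end{itemize}
The changes in $\Sigma_1$ and $\rho_1$ are linear in $\lambda$, and the
unperturbed $\Sigma_1$ has smallest eigenvalue $1-a_1$. Hence it suffices to
take $1/\lambda$ to be an integer bounded by a polynomial in $N$ and the
largest absolute coefficient of $f$. The resulting game lies in $\mathcal C$
and is built in polynomial time.

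Let $z$ be any equilibrium ensemble of this game. Then $\|z\|_\infty\le mB$. By
Proposition~\ref{prop:fix}, each block $x^j$ is a fixed point of
$T_{\varphi,\psi}$ for the constants $\varphi=\varphi_j(z)$ and
$\psi=\psi_j(z)$. Lemma~\ref{lem:gad} gives $x^j=o+s_ja$ with
$s_j\in J(\varphi_j(z))$. The second coordinate shows that $s_j=s_j(z)$. Since
$\lambda>0$, we get $s_j(z)\in J(f_j(s(z)))$ for all $j$. So $s(z)$ is a NE of
the polymatrix game.
\end{proof}

\end{document}
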